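# The Storage Needed to Correct a Conjugate-Gradient Algorithm for Inexact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** One correction vector gives Nazareth's three-term recurrence finite termination on quadratic functions when line searches are inexact. We ask how many vectors do the same for the conjugate-gradient method itself, if its iterates are left unchanged. We assume that its coefficients $\beta_j$ are nonzero and that each search may return any of infinitely many steps. Let $n\ge 22$ be the number of steps it would take with exact searches. Then the number of vectors needed for termination after $n$ steps lies between $3n/4-12$ and $3n/4$. With fewer than $\lfloor n/4\rfloor$ vectors, the searches can prevent termination forever, whereas one vector and $2n$ steps suffice for steepest descent. These are worst-case results in exact arithmetic, for vectors formed by linear combination.

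**Key Words.** Unconstrained minimization, conjugate-gradient methods, inexact line searches, quadratic termination, correction vectors, storage lower bounds.

## 1. Introduction

Conjugate-gradient methods (Refs. 1–3) hold only a few vectors, and yet they minimize a quadratic function in finitely many steps. From an initial point $x_0$, they generate

$$d_0=-g_0,\qquad x_{j+1}=x_j+\lambda_jd_j,\qquad d_{j+1}=-g_{j+1}+\beta_{j+1}d_j, \tag{1}$$

where $g_j$ is the gradient at $x_j$. With $y_j=g_{j+1}-g_j$, the usual choices of $\beta_{j+1}$ are

$$g_{j+1}^Tg_{j+1}/g_j^Tg_j,\qquad y_j^Tg_{j+1}/g_j^Tg_j,\qquad y_j^Tg_{j+1}/y_j^Td_j. \tag{2}$$

Throughout, arithmetic is exact and the function is

$$\psi(x)=b^Tx+\tfrac12x^TAx,\qquad x\in\mathbb R^N,$$

with $A$ symmetric and positive definite. Its minimum point is $x^*$. The dimension $n\le N$ of the span of $g_0,Ag_0,A^2g_0,\ldots$ is the *grade* of the problem. Exact searches give $x_n=x^*$. In practice, a step is accepted when

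$$|g_{j+1}^Td_j|\le P\,|g_j^Td_j| \tag{3}$$

for some $P>0$, and finite termination is lost.

Nazareth (Ref. 4) recovered it by replacing (1) with a three-term recurrence whose directions are conjugate for any steps, and by accumulating the search errors in one correction vector. He observed that this device cannot be justified for (1), whose directions lose conjugacy. Nevertheless, $x^*-x_n$ is still a combination of $d_0,\ldots,d_{n-1}$, and extrapolation finds it if all the iterates are kept (Refs. 5–6). It is therefore natural to ask how many vectors a correction of (1) really needs.

Let $H_j$ denote the history at stage $j$, consisting of $x_i,g_i,d_i$ for $i\le j$ and the scalars used to form them. We impose two conditions on the method.

(a) The search may return any member of a set $\Lambda_j$ of nonzero numbers, determined by $H_j$ and $Ad_j$. This set is infinite whenever $g_j$ and $Ad_j$ are linearly independent.

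(b) The coefficient $\beta_{j+1}$ is an arbitrary function of $H_j,x_{j+1},g_{j+1}$, and it is nonzero when $\lambda_j\in\Lambda_j$.

A *run* is a sequence (1) with every $\lambda_j\in\Lambda_j$.

The formulas (2) are covered for every $P>0$. Take for $\Lambda_j$ the positive steps that satisfy (3), give $\beta_{j+1}\ne0$, and make $d_{j+1}$ a descent direction. If $g_j$ and $Ad_j$ are independent, the exact step gives $g_{j+1}^Td_{j+1}=-\|g_{j+1}\|^2<0$. Also, $\beta_{j+1}$ vanishes for at most one positive step. Hence $\Lambda_j$ contains all steps near the exact one, with at most one exception.

A *corrector with $k$ vectors* observes a run without altering it. It holds subspaces $S_j$ such that

$$S_0=\{0\},\qquad S_{j+1}\subset S_j+\operatorname{span}\{d_j,g_{j+1}\},\qquad \dim S_j\le k. \tag{4}$$

Subject to (4), $S_j$ may be any function of $H_j$, so scalar work and scalar storage are free. The corrector *terminates at stage $j$* if $x^*-x_j\in S_j$. Nazareth's correction of his own recurrence has this form, with $k=1$.

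Under (a) and (b), we prove the following.

(A) For $n\ge22$, the least $k$ that guarantees termination by stage $n$ satisfies $3n/4-12<k<3n/4$ (Theorems 3.1 and 4.1).

(B) If the method is orthogonally invariant, $n\ge22$, and $N\ge2n$, then termination at stage $n$ requires of order $nN$ real numbers under any continuous encoding of the history (Theorem 4.2).

(C) If $k<\lfloor n/4\rfloor$, no number of steps guarantees termination, on any problem of grade $n$ (Theorem 4.3).

In contrast to (C), one vector and $2n$ steps suffice when every $\beta_j$ is zero (Theorem 3.2).

We know of no earlier lower bound for this question. Nazareth's method, Dixon's gradient prediction (Ref. 7), and Anderson acceleration with short recurrences (Ref. 8) need only a fixed number of vectors, but they change the iteration. The theorem of Faber and Manteuffel (Ref. 9) excludes short recurrences because of properties of the matrix, and gives no obstruction when the matrix is symmetric. Ref. 10 counts the vectors needed by a method whose coefficients are given in advance. Here, the difficulty is that the coefficients of the correction depend on later gradients and later searches.

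Section 2 derives a formula for the correction. Section 3 shows how to accumulate it, and Section 4 proves the lower bounds.

## 2. Basic Relations

Let $\mathcal P_j$ be the real polynomials in $z$ of degree at most $j$. We have $g_j=p_j(A)g_0$ and $d_j=\delta_j(A)g_0$, where $p_0=1$, $\delta_0=-1$, and

$$p_{j+1}=p_j+\lambda_jz\delta_j,\qquad \delta_{j+1}=-p_{j+1}+\beta_{j+1}\delta_j. \tag{5}$$

Both $p_j$ and $\delta_j$ have exact degree $j$, and $p_j(0)=1$.

Let $\chi$ be the polynomial of degree $n$ with $\chi(0)=1$ and $\chi(A)g_0=0$. The only members of $\mathcal P_n$ that annihilate $g_0$ are the multiples of $\chi$. Since $A(x^*-x_j)=-g_j$,

$$x^*-x_j=[(\chi-p_j)/z](A)\,g_0. \tag{6}$$

Comparison of degrees shows that $g_j$ and $Ad_j$ are independent for $j\le n-2$, and that

$$x^*-x_0\notin\operatorname{span}\{d_0,\ldots,d_{n-2}\}. \tag{7}$$

From (1) and (4),

$$S_j\subset S_t+\operatorname{span}\{d_t,\ldots,d_j\},\qquad j\ge t. \tag{8}$$

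We use two linear functionals on polynomials, defined by

$$\mu(f)=g_0^Tf(A)g_0;\qquad \sigma(1)=1,\quad \sigma(p_j)=0\ \ (j\ge1).$$

The first describes the problem, and the second describes the recurrence. Their moments are $\mu_i=\mu(z^i)$ and $\sigma_i=\sigma(z^i)$. The form $\mu(f^2)$ is positive definite on $\mathcal P_{n-1}$. To define $\sigma$ for a finite run, we continue (5) with arbitrary nonzero parameters.

The first lemma is a form of Favard's theorem (Ref. 11).

**Lemma 2.1.** Let $h_0=1$ and $h_j=\beta_1\cdots\beta_j$. If $\deg u<j$, then

$$\sigma(up_j)=0,\qquad \sigma(zu\delta_j)=0. \tag{9}$$

Also,

$$\sigma(p_j^2)=h_j,\qquad \sigma(z\delta_j^2)=h_j/\lambda_j. \tag{10}$$

Consequently, $\sigma_0,\ldots,\sigma_{2j}$ are determined by $H_j$. When $H_j$ is fixed, $\sigma_{2j+1}$ is a nonconstant affine function of $1/\lambda_j$ alone.

**Proof.** Suppose that $\sigma(z^ip_j)=0$ for all $j>i$, as is true for $i=0$. The first relation in (5) gives $\sigma(z^{i+1}\delta_j)=0$ for $j>i$. The second then gives $\sigma(z^{i+1}p_j)=0$ for $j>i+1$. This proves (9). By (5) and (9),

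$$\lambda_j\sigma(z\delta_j^2)=-\sigma(\delta_jp_j)=\sigma(p_j^2),$$

$$\sigma(p_{j+1}^2)=\lambda_j\sigma(z\delta_jp_{j+1})=\beta_{j+1}\lambda_j\sigma(z\delta_j^2),$$

which proves (10). The two equations (10) determine $\sigma_{2j}$ and $\sigma_{2j+1}$ from the earlier moments, and the remaining assertions follow. □

**Corollary 2.1.** Define $\epsilon_j(f)=\lambda_j\sigma(\delta_jf)/h_j$. Then

$$x^*=x_n+\sum_{j=0}^{n-1}\epsilon_j(\chi)\,d_j. \tag{11}$$

**Proof.** Expand $(\chi-p_n)/z$ in $\delta_0,\ldots,\delta_{n-1}$ by means of (9) and (10), and use (6). □

For $n\le2t<2n$, the moments $\mu_0,\ldots,\mu_{2t}$ confine $\chi$ to the space

$$V_t=\{f\in\mathcal P_n:\ \mu(z^if)=0,\ \ 0\le i\le2t-n\}.$$

The defining conditions are independent, so $\dim V_t=2(n-t)$.

For the lower bounds, we use *Jacobi problems*. In these, $x_0=0$, $g_0$ is the first coordinate vector $e_1$, and $A=J\oplus I$. Here $J$ is a positive-definite tridiagonal matrix of order $n$ with positive off-diagonal entries. Such a problem has grade $n$.

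**Lemma 2.2.** (i) A Jacobi problem and a run on it can be constructed together by choosing

$$\mu_1,\mu_2,\lambda_0,\ \mu_3,\mu_4,\lambda_1,\ \ldots,\ \lambda_{n-2},\ \mu_{2n-1} \tag{12}$$

in this order, each from an infinite set. Once $\lambda_{j-1}$ is chosen, $H_j$ is fixed. Moments may also be chosen ahead of the steps.

(ii) Let $n\le 2t<2n$, and fix $\mu_1,\ldots,\mu_{2t}$. If $\Theta$ is a nonzero quadratic form on $V_t$, the remaining moments can be chosen so that $\Theta(\chi)\ne0$.

**Proof.** Order the entries as $J_{11},J_{12},J_{22},J_{23},\ldots,J_{nn}$. Then

$$\mu_{2i-1}=(J_{12}\cdots J_{i-1,i})^2J_{ii}+\cdots,\qquad \mu_{2i}=(J_{12}\cdots J_{i,i+1})^2+\cdots,$$

where the omitted terms contain only earlier entries. The only constraints are that $J_{i,i+1}>0$ and that $J_{ii}$ make the $i$th leading minor positive. Thus each moment ranges over an open half-line, and the possible moment vectors form an open set. For $f\in\mathcal P_j$, $j<n$, the vector $f(J)e_1$ involves only the first $2j$ entries. With (a) and (b), this proves (i).

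For (ii), take any completion, and let $f_0$ be the monic multiple of its $\chi$. For a monic $f\in V_t$ of degree $n$ near $f_0$, define $\mu_{2t+1},\ldots,\mu_{2n-1}$ successively by

$$\mu(z^if)=0,\qquad 2t-n<i<n.$$

These moments are near the original ones, so they belong to a Jacobi problem. Its $\chi$ is a multiple of $f$, because $f$ is $\mu$-orthogonal to $\mathcal P_{n-1}$. The nonzero multiples of these polynomials $f$ fill an open subset of $V_t$, on which $\Theta$ cannot vanish identically. □

## 3. Implementation

For $j\le2t-n$, the functional $\epsilon_j$ on $\mathcal P_n$ is already known at stage $t$. The corresponding directions need only be kept in the combinations that (11) may require. Accordingly, let $S_t=\operatorname{span}\{d_0,\ldots,d_{t-1}\}$ for $2t<n$. For $n\le2t<2n$, let

$$S_t=\Big\{\sum_{j=0}^{2t-n}\epsilon_j(f)d_j:\ f\in V_t\Big\}+\operatorname{span}\{d_j:\ 2t-n<j<t\}. \tag{13}$$

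Given the grade $n$, the corrector proceeds as follows.

*Step 1.* Set $t=0$ and $\mu_0=g_0^Tg_0$.

*Step 2.* Let the method take one step. Obtain $\mu_{2t+1}$ and $\mu_{2t+2}$ from

$$g_{t+1}^Td_t=\mu(p_{t+1}\delta_t),\qquad g_{t+1}^Tg_{t+1}=\mu(p_{t+1}^2).$$

*Step 3.* Increase $t$ by one. If $t<n$, replace the stored vectors with a basis of $S_t$, and return to Step 2.

*Step 4.* Find $\chi$ from $\chi(0)=1$ and $\mu(z^i\chi)=0$, $0\le i<n$. Apply the correction (11).

The recovery of moments from inner products in Step 2 follows an idea of Golub and Kent (Ref. 12).

**Theorem 3.1.** Let $n\ge2$. For any nonzero $\lambda_j$ and $\beta_j$, this corrector uses fewer than $3n/4$ vectors and produces $x^*$ at stage $n$.

**Proof.** By Step 2 and Lemma 2.1, $S_t$ is determined by $H_t$. The spaces $V_t$ decrease, so $S_{t+1}\subset S_t+\operatorname{span}\{d_t\}$ for $t\le n-2$. Since $\chi\in V_{n-1}$, the sum in (11) lies in $S_{n-1}+\operatorname{span}\{d_{n-1}\}$, and we let it span $S_n$. Finally, $\dim S_t\le t$, and for $3n/4\le t<n$,

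$$\dim S_t\le2(n-t)+(n-t-1)<3n/4.\qquad\square$$

**Remark 3.1.** The corrector also uses $O(n^2)$ scalars, a number independent of $N$. The saving in vectors is therefore of interest mainly when $n$ is small compared with $N$.

**Theorem 3.2.** If every $\beta_j$ is zero, then for any nonzero steps a corrector with one vector produces $x^*$ by stage $2n$.

**Proof.** Step 2 remains valid, so $\chi$ is known at stage $n$ without any stored vector. Put $f_n=(\chi-1)/z$. Since $\chi(A)g_n=0$, we have $x^*-x_n=f_n(A)g_n$. For $j\ge n$, once $\lambda_j$ is known, divide to obtain

$$f_j=c_j+(1-\lambda_jz)f_{j+1},\qquad c_j\in\mathbb R.$$

Then $f_j(A)g_j=c_jg_j+f_{j+1}(A)g_{j+1}$, and $f_{2n}=0$. Hence

$$x^*-x_{2n}=-\sum_{j=n}^{2n-1}(c_j+\lambda_j)d_j,$$

and this sum can be accumulated in one vector. □

## 4. Lower Bounds

Conditions (a) and (b) are assumed throughout this section. By Lemma 2.1, the search controls the odd moments of $\sigma$. The even moments depend on the formula for $\beta_j$, which is arbitrary, so the proofs never require a choice of them.

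### 4.1. Termination after $n$ Steps

Let $D(r,s)$ be the determinant of the functionals

$$f\mapsto\mu(z^if)\ \ (0\le i<r),\qquad f\mapsto\sigma(z^if)\ \ (0\le i<s)$$

on the monomial basis of $\mathcal P_{r+s-1}$. Its nonvanishing is the normality condition of Hermite–Padé approximation (Ref. 13).

**Lemma 4.1.** Let $l$ be odd, with $3l<2n$. The choices in (12) up to $\lambda_{(3l-3)/2}$ can be made so that $D(l,l)\ne0$.

**Proof.** We have $D(1,1)=\sigma_1-\mu_1$, which vanishes for at most one $\lambda_0$. To pass from $D(l,l)$ to $D(l+2,l+2)$, add one row and one column at a time, as follows.

| Determinant | Highest moments present | Last choice on which it depends |
|---|---|---|
| $D(l+1,l)$ | $\mu_{3l},\ \sigma_{3l-1}$ | $\mu_{3l}$ |
| $D(l+2,l)$ | $\mu_{3l+2},\ \sigma_{3l}$ | $\mu_{3l+2}$ |
| $D(l+2,l+1)$ | $\mu_{3l+3},\ \sigma_{3l+2}$ | $\lambda_{(3l+1)/2}$, through $\sigma_{3l+2}$ |
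| $D(l+2,l+2)$ | $\mu_{3l+4},\ \sigma_{3l+4}$ | $\lambda_{(3l+3)/2}$, through $\sigma_{3l+4}$ |

These four choices occur in this order in (12), after those that fix $D(l,l)$. Each affects only the entry in the new row and new column. The cofactor of that entry is the preceding determinant, up to sign. Thus each choice has at most one value to avoid. □

**Lemma 4.2.** Let $n\ge22$. There are a stage $t\le n-6$ and a history $H_t$ with the following property. Let $S$ be any subspace of $K=\operatorname{span}\{d_0,\ldots,d_t\}$ with $\dim S\le3n/4-12$. Then some run on a Jacobi problem extends $H_t$ and makes $x^*-x_t$ and $g_n$ linearly independent modulo

$$S+\operatorname{span}\{d_t,\ldots,d_{n-1}\}. \tag{14}$$

**Proof.** Let $l$ be the largest odd integer not exceeding $n/2$. Put $t=\lfloor(n+l-1)/2\rfloor$ and $\rho=2t-n$. Then

$$0\le\rho<l,\qquad 3l-1\le2t,\qquad (3n-7)/4\le t\le(3n-2)/4\le n-6.$$

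By Lemma 4.1, choose $\mu_1,\ldots,\mu_{2t}$ and $H_t$ so that $D(l,l)\ne0$.

Identify $K$ with $\mathcal P_t$, and set

$$U=\{u\in\mathcal P_{t-1}:\ \sigma(zus)=0\ \text{ for all } s\in S\}.$$

This space is determined by $H_t$ and $S$. Its dimension is at least $t-\dim S>10$, so its nonzero members have at least eleven distinct degrees. At most six of these lie in $[\rho,\rho+5]$. Hence three lie on the same side of that interval, and we can choose $u,v\in U$ on that side with $\deg v\ge\deg u+2$. Put

$$(w_1,w_2,w_3,w_4)=(u,zu,v,zv).$$

Their degrees satisfy $m_1<m_2<m_3<m_4\le t$, and either $m_4\le\rho$ or $m_1\ge\rho+6$.

We claim that the run can be continued to a stage $\tau<n$ at which the four functionals $f\mapsto\sigma(w_af)$ are fixed on $\mathcal P_n$ and are independent on $V_\tau$.

*Case 1: $m_4\le\rho$.* Take $\tau=t$. The functionals involve moments of order at most $\rho+n=2t$, so they are fixed. Since $D(l,l)\ne0$ and $2l-1\le n$, the functionals $\mu(z^if)$ and $\sigma(z^if)$, $0\le i\le\rho$, are jointly independent on $\mathcal P_n$. The common kernel of the first family is $V_t$. The second family is therefore independent on $V_t$, and the claim follows.

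*Case 2: $m_1\ge\rho+6$.* Take $\tau=n-3$, and choose the moments of $\mu$ up to order $2\tau$ in any permitted way. For $n-5\le i\le n$, subtract from $z^i$ its $\mu$-orthogonal projection on $\mathcal P_{n-6}$. This gives a monic $f_i\in V_\tau$ of degree $i$.

Choose $i_1\in\{n-5,n-4\}$ and $i_3\in\{n-2,n-1\}$ so that $m_1+i_1$ and $m_3+i_3$ are odd. Put $i_2=i_1+1$ and $i_4=i_3+1$. The four numbers $m_a+i_a$ are odd and increasing, and

$$2t<m_a+i_a\le t+n\le2\tau.$$

Consider the $4\times4$ matrix with entries $\sigma(w_af_{i_c})$. In its leading minor of order $a$, the highest moment of $\sigma$ has order $m_a+i_a$. It occurs only in the last diagonal entry, and its coefficient in the minor is a nonzero multiple of the preceding minor. By Lemma 2.1, we can choose $\lambda_t,\ldots,\lambda_{\tau-1}$ so that the four minors are nonzero in turn. Since $t+n\le2\tau$, the functionals are then fixed, and the claim follows.

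In both cases,

$$\Theta(f)=\sigma(uf)\,\sigma(zvf)-\sigma(zuf)\,\sigma(vf)$$

is a nonzero quadratic form on $V_\tau$. By Lemma 2.2, complete the moments so that $\Theta(\chi)\ne0$. Continue the run to stage $n-1$, and let $\lambda_{n-1}$ be any nonzero number.

Suppose that $\alpha(x^*-x_t)+\gamma g_n$ lies in (14). By (6), there are $s\in S$ and scalars $\eta,c_j$ such that

$$\alpha(\chi-p_t)/z+\gamma p_n+\eta\chi=s+\sum_{j=t}^{n-1}c_j\delta_j.$$

Multiply by $zu$ or by $zv$, and apply $\sigma$. By (9) and the definition of $U$,

$$\alpha\sigma(u\chi)+\eta\sigma(zu\chi)=0,\qquad \alpha\sigma(v\chi)+\eta\sigma(zv\chi)=0.$$

Since $\Theta(\chi)\neq0$, we obtain $\alpha=\eta=0$. The coefficient of $z^n$ then gives $\gamma=0$.

In particular, no step gives $g_n=0$. Hence $g_{n-1}$ and $Ad_{n-1}$ are independent, and we may take $\lambda_{n-1}\in\Lambda_{n-1}$. □

**Theorem 4.1.** Let $N\ge n\ge22$. If a corrector with $k$ vectors terminates by stage $n$ on every run on every problem of grade $n$, then $k>3n/4-12$.

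**Proof.** Otherwise, apply Lemma 4.2 with $S=S_t$, which is determined by $H_t$. Termination before stage $t$ is excluded by (7) and (8). Termination at a stage between $t$ and $n$ would give

$$x^*-x_t\in S_t+\operatorname{span}\{d_t,\ldots,d_{n-1},g_n\},$$

contrary to the lemma. □

### 4.2. Continuous Encodings

We now drop the requirement that the stored quantities be linear combinations. Say that a procedure *uses $M$ words* if, for each stage $t<n$, its answer is a function of the following:

- $M$ real numbers that depend continuously on $H_t$;
- the vectors $x_j,g_j,d_j$ for $t\le j\le n$, and the scalars $\lambda_j,\beta_j$.

Call the method *orthogonally invariant* if an orthogonal change of variables carries runs into runs with the same scalars. The methods defined above from (2) and (3) have this property.

We use the Borsuk–Ulam theorem: a continuous map from a sphere centered at the origin of $\mathbb R^p$ into $\mathbb R^M$, $M<p$, takes equal values at some pair of opposite points. Its use against continuous encodings is familiar from approximation theory (Ref. 14).

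**Theorem 4.2.** Let $N\ge n\ge22$, and let the method be orthogonally invariant. If a procedure using $M$ words returns $x^*$ for every $n$-step run on every problem of grade $n$, then

$$M\ge(\lfloor3n/8\rfloor-6)(N-n).$$

**Proof.** Take $H_t$ and $K$ from Lemma 4.2. The space $K$ is spanned by the first $t+1$ coordinate vectors. For a run on a Jacobi problem extending $H_t$, let $\Pi$ project $\mathbb R^n$ onto $K$ along $\operatorname{span}\{d_{t+1},\ldots,d_{n-1}\}$.

Start with $S=\operatorname{span}\{x_t,g_t\}$. Apply Lemma 4.2, add $\Pi x^*$ and $\Pi g_n$ to $S$, and repeat. This can be done $r=\lfloor3n/8\rfloor-6$ times. It gives $r$ runs whose $2r$ projected vectors are independent modulo $\operatorname{span}\{x_t,g_t,d_t\}$. Hence the span of the $r$ vectors $\Pi x^*$ has a complement $Z$ in $K$ that contains $x_t,g_t,d_t$ and all the vectors $\Pi g_n$.

The linear maps $Y:K\to\mathbb R^{N-n}$ that vanish on $Z$ form a space of dimension $r(N-n)$. Let $Y$ range over a small sphere about zero in this space. For each of the $r$ runs, put $T=Y\Pi$. Let $B$ be the upper triangular matrix with positive diagonal such that

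$$B^TB=I-T^TT.$$

The map $w\mapsto(Bw,Tw)$ is an isometry of $\mathbb R^n$ into $\mathbb R^N$. Extend it to an orthogonal transformation, and apply it to the problem and the run.

On $K$, we have $T=Y$, and $B$ is the Cholesky factor of $I-Y^TY$. Thus the transformed history at stage $t$ is the same for all $r$ runs, and it depends continuously on $Y$. If $M<r(N-n)$, some pair $Y,-Y$ gives the same stored numbers.

Since $Y\ne0$, one of the runs has $Tx^*\ne0$. In that run, all $x_j,g_j,d_j$ with $t\le j\le n$ lie in $Z+\operatorname{span}\{d_{t+1},\ldots,d_{n-1}\}$, on which $T$ vanishes. Their images are the same for $Y$ and $-Y$, because $B$ is the same. The procedure therefore gives the same answer in both cases. But the minimum points $(Bx^*,Tx^*)$ and $(Bx^*,-Tx^*)$ differ. □

### 4.3. Termination after Any Number of Steps

Fix any problem of grade $n\ge4$, and put $q=2\lfloor n/2\rfloor$. Let $\Delta_r$ be the determinant of the functionals

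$$f\mapsto\mu(z^if)\ \ (0\le i<q),\qquad f\mapsto\sigma(z^{i+1}f)\ \ (0\le i<r)$$

on the monomial basis of $\mathcal P_{q+r-1}$. We have $\Delta_0>0$. Call a run of $j$ steps *regular* if $\Delta_r\ne0$ for $1\le r\le j-q/2$.

**Lemma 4.3.** In a regular run, any $q$ or fewer consecutive directions are linearly independent. Every regular run has infinitely many regular extensions by one step.

**Proof.** For $r\geq1$, the highest moment of $\sigma$ in $\Delta_r$ is $\sigma_{q+2r-1}$. It has odd order and occurs once, with cofactor $\pm\Delta_{r-1}$. Thus regularity is determined by the history, and at most one value of the next step destroys it.

Suppose that $\Delta_r\ne0$, and that a combination $f$ of $\delta_r,\ldots,\delta_{r+q-1}$ satisfies $f(A)g_0=0$. By (9), all the functionals defining $\Delta_r$ vanish at $f$, so $f=0$. Hence $d_r,\ldots,d_{r+q-1}$ are independent, whatever nonzero parameters are used later.

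At stage $j$ of a regular run, this applies to any $q$ or fewer consecutive vectors among $d_0,\ldots,d_{j+1}$, since $j+2-q\le j-q/2$. In particular, $d_{j-1},d_j,d_{j+1}$ are independent for $j\ge1$. By (1), $g_j$ and $Ad_j$ are then independent, as they are for $j=0$. Thus $\Lambda_j$ is infinite. □

**Theorem 4.3.** Fix a problem of grade $n\ge4$. For every corrector with $k<\lfloor n/4\rfloor$ vectors, even one designed for this problem, there is an infinite run on which it never terminates.

**Proof.** Put $m=q/2-2$. A *tree of depth $i$* at stage $t$ is a nonempty family of regular continuations by $i$ steps, called branches, in which every shorter initial segment has infinitely many one-step extensions. For a branch, write

$$W_i=\operatorname{span}\{d_t,\ldots,d_{t+i}\}.$$

Call stage $t$ *safe* if some tree of depth $m$ has

$$x^*-x_t\notin S_t+W_m \tag{15}$$

on every branch. The corrector does not terminate at a safe stage, and stage 0 is safe by (7). It suffices to show that every safe stage can be followed by another.

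By Lemma 4.3, extend the tree to depth $m+1$. Color each branch according to whether

$$x^*-x_t\in S_t+W_{m+1}. \tag{16}$$

Working backward, give each initial segment a color shared by infinitely many of its one-step extensions. This produces a subtree of depth $m+1$ whose branches all have one color.

If (16) fails on this subtree, take any of its first steps. By (8),

$$S_{t+1}+\operatorname{span}\{d_{t+1},\ldots,d_{t+m+1}\}\subset S_t+W_{m+1}.$$

Since $x_{t+1}-x_t\in W_{m+1}$, stage $t+1$ is safe.

Suppose instead that (16) holds on the subtree. We show that $\dim S_t\ge\lfloor n/4\rfloor$, which is a contradiction. By (7), $t+m+1\ge n-1$, so $t\ge m+2$. By (15) and (16), each branch has a polynomial $f$ of exact degree $t+m+1$, in the span of its own $\delta_t,\ldots,\delta_{t+m+1}$, such that

$$x^*-x_t-f(A)g_0\in S_t.$$

Fix one branch, and let $f,\sigma,\delta_j,d_j$ refer to it. For each integer $i$ with $0\le i\le m/2$, choose a branch that first departs from it at $\lambda_{t+i}$. Denote the polynomial and functional of that branch by $\tilde f$ and $\tilde\sigma$. By Lemma 2.1, $\sigma-\tilde\sigma$ vanishes on $\mathcal P_{2t+2i}$ but not at $z^{2t+2i+1}$.

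Expand $\tilde f=\sum_jc_j\delta_j$. For $j<t$, relations (9) and (10) give

$$c_jh_j/\lambda_j=\sigma(z\delta_j\tilde f)=(\sigma-\tilde\sigma)(z\delta_j\tilde f).$$

The polynomial $z\delta_j\tilde f$ has exact degree $j+t+m+2$. Hence the first nonzero $c_j$ has index

$$j_i=t-m-1+2i<t.$$

The vector $(\tilde f-f)(A)g_0$ belongs to $S_t$. It is a combination of $d_{j_i},\ldots,d_{t+m+1}$ with a nonzero coefficient on $d_{j_i}$. The $2m+3<q$ directions $d_{t-m-1},\ldots,d_{t+m+1}$ are independent by Lemma 4.3, and the indices $j_i$ are distinct. The vectors obtained for the different $i$ are therefore independent, and

$$\dim S_t\ge\lfloor m/2\rfloor+1=\lfloor n/4\rfloor.\qquad\square$$

## 5. Conclusions

The change of recurrence in Ref. 4 is essential to its economy of storage. Under (a) and (b), a correction that leaves the recurrence (1) unchanged needs $3n/4+O(1)$ vectors to terminate after $n$ steps. The leading constant is the same for every such formula for $\beta_j$. For the formulas (2), it is also the same for every $P>0$, although no vector is needed when $P=0$. Additional steps reduce the requirement to one vector for steepest descent, but it remains proportional to $n$ when the coefficients $\beta_j$ are nonzero, however small they are.

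Some questions remain open. With an unlimited number of steps, we have located the leading constant only between $1/4$ and $3/4$, and only for correctors of the form (4). Theorem 4.2 gives no information when $N=n$. Methods that force restarts, and so mix zero and nonzero $\beta_j$, are not covered. Finally, we have not determined the storage needed for an approximate correction, or studied the effect of rounding errors on (11).

## References

1. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
2. FLETCHER, R., and REEVES, C. M., *Function Minimization by Conjugate Gradients*, Computer Journal, Vol. 7, pp. 149–154, 1964.
3. POLAK, E., *Computational Methods in Optimization*, Academic Press, New York, 1971.
4. NAZARETH, L., *A Conjugate Direction Algorithm Without Line Searches*, Journal of Optimization Theory and Applications, Vol. 23, pp. 373–387, 1977.
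5. CABAY, S., and JACKSON, L. W., *A Polynomial Extrapolation Method for Finding Limits and Antilimits of Vector Sequences*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 734–752, 1976.
6. BOLLAPRAGADA, R., SCIEUR, D., and D'ASPREMONT, A., *Nonlinear Acceleration of Momentum and Primal-Dual Algorithms*, arXiv:1810.04539, 2018.
7. DIXON, L. C. W., *Conjugate Gradient Algorithms: Quadratic Termination Without Linear Searches*, Journal of the Institute of Mathematics and Its Applications, Vol. 15, pp. 9–18, 1975.
8. TANG, Z., XU, T., HE, H., SAAD, Y., and XI, Y., *Anderson Acceleration with Truncated Gram–Schmidt*, arXiv:2403.14961, 2024.
9. FABER, V., and MANTEUFFEL, T., *Necessary and Sufficient Conditions for the Existence of a Conjugate Gradient Method*, SIAM Journal on Numerical Analysis, Vol. 21, pp. 352–362, 1984.
10. VERNIMMEN, P., GLINEUR, F., GOUJAUD, B., and TAYLOR, A. B., *Limited-Memory First-Order Methods: Identification, Reconstruction, H-Duality and Application to Optimized Methods*, arXiv:2611.21611, 2026.
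11. CHIHARA, T. S., *An Introduction to Orthogonal Polynomials*, Gordon and Breach, New York, 1978.
12. GOLUB, G. H., and KENT, M. D., *Estimates of Eigenvalues for Iterative Methods*, Mathematics of Computation, Vol. 53, pp. 619–626, 1989.
13. NIKISHIN, E. M., and SOROKIN, V. N., *Rational Approximations and Orthogonality*, American Mathematical Society, Providence, Rhode Island, 1991.
14. DEVORE, R. A., HOWARD, R., and MICCHELLI, C., *Optimal Nonlinear Approximation*, Manuscripta Mathematica, Vol. 63, pp. 469–478, 1989.
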